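# Multicategory Discrimination via Linear Programming: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of Bennett and Mangasarian's result on discriminating among $k\ge 2$ nonempty finite sets in $R^n$ with one linear program. The program is always solvable, and it separates the sets exactly when their conical hulls in $R^{n+1}$ are $(k-1)$-point disjoint. It has a null solution exactly when the $k$ means coincide, and it always has a solution that is not null. The original proof relies on the existence and duality theorems of linear programming and on two applications of Motzkin's theorem. None of these is invoked here. One compactness lemma gives both solvability and separation, and both statements about null solutions follow from $\max\{t,0\}\ge t$. When the means coincide, this inequality also determines the entire solution set.

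## 1 Introduction

Let $\mathcal A^1,\dots,\mathcal A^k$ be nonempty finite sets in $R^n$, where $k\ge2$ and $n\ge1$. The points of $\mathcal A^i$ are the rows of an $m^i\times n$ matrix $A^i$, and their mean is $\mu^i$. The sets need not be disjoint. The problem is to find affine functions $xw^i-\gamma^i$ such that the $i$th exceeds all the others on $\mathcal A^i$. Extending their work on two sets [2], Bennett and Mangasarian [1] introduced a linear program that minimizes a sum $f$ of average violations. Their main result, announced in their abstract and proved as their Theorems 2.1–2.4, says when this program separates the sets and when it can return the useless *null* answer $w^1=\dots=w^k$. We prove all four theorems.

The proof in [1] obtains the separability criterion from Motzkin's theorem of the alternative and takes solvability from linear programming theory. It detects null solutions by forming the dual program and applying strong duality. It then expresses uniqueness as the inconsistency of a family of linear systems and applies Motzkin's theorem again. We replace the last two arguments by the inequality

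$$
f\ \ge\ k(k-1)-\sum_{i<j}(\mu^i-\mu^j)(w^i-w^j), \tag{1}
$$

which is an equality near the origin. If the means agree, every point near the origin is therefore optimal. If they differ, a small step with $w^i$ proportional to $\mu^i$ beats every null point.

Several ingredients come from earlier work. Stacking the multicategory inequalities into one system is Kesler's construction; see Duda and Hart [6]. Han [7] studied the minimization of squared violations, and Contesse, Hiriart-Urruty and Penot [5] used it to prove Gordan's theorem. Our proof of Theorem 2.1 follows that route, and the existence lemma behind it uses the standard device of a direction of recession [10, Section 27]. Bennett and Mangasarian [3] applied squared violations to $k$ sets; as we recall, the equal-means form of the null criterion appears there for that objective.

Rifkin, Pontil and Verri [9] characterized null solutions of two-class support vector machines. The idea closest to (1) is that of van Rooyen, Menon and Williamson [11]. They drop the positive part from the two-class loss and show that the resulting centroid classifier coincides with a strongly regularized support vector machine. Carmichael and Marron [4] give related results, and Lemire Paquin, Chaib-Draa and Giguère [8] study the multiclass version of that linear loss. We know of no earlier proof of the null-solution theorems of [1] along these lines. The simplification offered here consists of that proof, together with the use of one lemma for both separability and solvability.

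Section 2 contains the proofs, with the theorems numbered as in [1]. Lemma 2.1 yields the separability criterion, Theorem 2.1, and its linear programming form, Theorem 2.2. Independently of these, (1) yields Theorem 2.3 on the occurrence of null solutions and a sharper form of Theorem 2.4 on their nonuniqueness. Section 3 works out three small examples.

We keep the notation of [1]. The vector $x_+$ is obtained from $x$ by replacing negative components with zero, and $e$ is a row or column of ones of whatever length is needed. Thus $\mu^i=eA^i/m^i$. Vector inequalities, strict ones included, hold in every component. A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. The indices $i,j$ range over $1,\dots,k$.

## 2 Multicategory Separation by Direct Minimization

The notion of separation is the following.

**Definition 2.1 (Piecewise-Linear Separability)** *The sets $\mathcal A^1,\dots,\mathcal A^k$ are called piecewise-linear separable when some $w^i\in R^n$ and $\gamma^i\in R$ satisfy*

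$$
A^i(w^i-w^j)-e(\gamma^i-\gamma^j)>0\quad\text{for all } i\ne j. \tag{2}
$$

Stack the columns $z^i=\binom{w^i}{-\gamma^i}$ into a vector $z$. Stack the left sides of (2) into a vector $Mz$, so that $M$ is the matrix defined by

$$
(Mz)^{ij}=[A^i\ \ e](z^i-z^j),\qquad i\ne j.
$$

Then (2) reads $Mz>0$. By scaling $z$, this system is solvable if and only if the system

$$
Mz\ge e \tag{3}
$$

is solvable. We shall minimize the violations of (3), so we first show that a minimum exists.

**Lemma 2.1 (Attainment of the Least Violation)** *Let $L$ be a subspace of $R^N$, let $c_1,\dots,c_N>0$, and let $p\in\{1,2\}$. Then $g(s)=\sum_{r=1}^N c_r\big((1-s_r)_+\big)^p$ attains its minimum on $L$.*

**Proof.** We use induction on $N$, the case $N=0$ being trivial. If the nonempty closed set $S=\{s\in L\mid g(s)\le g(0)\}$ is bounded, compactness gives a minimizer. Otherwise choose $s^\nu\in S$ with $\|s^\nu\|\to\infty$, and let $d\in L$ be an accumulation point of the unit vectors $s^\nu/\|s^\nu\|$. Then $d\neq0$. Also $d\ge0$, because every coordinate is bounded below on $S$.

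Apply the induction hypothesis to the projection of $L$ onto the coordinates with $d_r=0$. It gives an $s\in L$ that minimizes the sum of the corresponding terms of $g$. For large $t$, passing from $s$ to $s+td$ leaves these terms unchanged and makes all the others zero. Hence $s+td$ minimizes $g$. $\square$

The case $p=2$ gives the separability criterion.

**Theorem 2.1 (Separability Criterion)** *For $k\ge2$ nonempty finite sets in $R^n$, statements (a) and (b) are equivalent.*

*(a) The sets are piecewise-linear separable.*

*(b) The conical hulls of the rows of the matrices $[A^i\ \ e]$ are $(k-1)$-point disjoint. This means that nonnegative row vectors $u^{ij}\in R^{m^i}$, $i\ne j$, can satisfy*

$$
\sum_{j\ne i}u^{ij}[A^i\ \ e]=\sum_{j\ne i}u^{ji}[A^j\ \ e],\qquad i=1,\dots,k, \tag{4}
$$

*only if they are all zero.*

**Proof.** Let $u$ be the row vector with blocks $u^{ij}$. The coefficient of $z^i$ in $uMz$ is the left side of (4) minus the right side. Hence (4) says that $uM=0$.

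Suppose $Mz>0$. If $u\ge0$ and $uM=0$, then $u(Mz)=0$ forces $u=0$. So (a) implies (b).

Conversely, by Lemma 2.1 with $L$ the range of $M$, some $z$ minimizes $\|(e-Mz)_+\|^2$. Put $u=((e-Mz)_+)'\ge0$. Since $(t_+)^2$ has derivative $2t_+$, the gradient at $z$ is $-2uM$, and so $uM=0$. Now (b) gives $u=0$, which is (3). $\square$

**Remark 2.1** *For $k=2$, $A^1=B$ and $\mathcal A^2=\{0\}$, Theorem 2.1 becomes Gordan's theorem: $Bw>0$ is solvable if and only if $uB=0$, $u\ge0$ force $u=0$. Every proof of Theorem 2.1 thus proves that classical result, whose known short proofs we do not claim to improve.*

We turn to the linear program. Let $c$ be the positive row vector with blocks $c^{ij}=e/m^i$. The program (8) of [1] is

$$
\min_{z,y}\ \{\,cy\mid y\ge e-Mz,\ \ y\ge0\,\}. \tag{5}
$$

For fixed $z$, the unique best $y$ is $(e-Mz)_+$. We may therefore identify the solutions of (5) with the minimizers of

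$$
f(z)=c\,(e-Mz)_+ . \tag{6}
$$

**Theorem 2.2 (Separation by the Linear Program)** *For $k\ge2$ nonempty finite sets in $R^n$, the program (5) has a solution. Its minimum is zero if and only if the sets are piecewise-linear separable, and in that case every solution satisfies (3).*

**Proof.** Lemma 2.1 with $p=1$ and $L$ the range of $M$ gives a minimizer of $f$. Since $c>0$, we have $f(z)\ge0$, with equality exactly when (3) holds. $\square$

Call $z$ *null* if $w^1=\dots=w^k$, with no condition on the thresholds $\gamma^i$. To decide when such a point is optimal, we derive (1). The average of the block $(Mz)^{ij}$ is $\mu^i(w^i-w^j)-(\gamma^i-\gamma^j)$. When the average of $(Mz)^{ji}$ is added to it, the thresholds cancel and $(\mu^i-\mu^j)(w^i-w^j)$ remains. Also $ce=f(0)=k(k-1)$. Dropping the positive part in (6) therefore gives

$$
f(z)\ \ge\ c(e-Mz)\ =\ f(0)-\sum_{i<j}(\mu^i-\mu^j)(w^i-w^j). \tag{7}
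$$

Because $c>0$, **equality holds in (7) if and only if $Mz\le e$**. In particular, it holds for all $z$ near $0$.

**Theorem 2.3 (Occurrence of Null Solutions)** *For $k\ge2$ nonempty finite sets in $R^n$, the program (5) has a null solution if and only if*

$$
\mu^i=\frac1{k-1}\sum_{j\ne i}\mu^j,\qquad i=1,\dots,k, \tag{8}
$$

*or equivalently $\mu^1=\dots=\mu^k$.*

**Proof.** Condition (8) says that $k\mu^i=\mu^1+\dots+\mu^k$ for every $i$, which holds exactly when the means are equal.

If the means are equal, (7) gives $f(z)\ge f(0)$ for all $z$, so $0$ is a null solution.

If they are not, (7) still gives $f(z)\ge f(0)$ for every null $z$. But for $w^i=t(\mu^i)'$, $\gamma^i=0$ and small $t>0$, equality in (7) gives

$$
f(z)=f(0)-t\sum_{i<j}\|\mu^i-\mu^j\|^2<f(0).
$$

Hence no null point is optimal. $\square$

The equality case of (7) also settles nonuniqueness.

**Theorem 2.4 (Solution Set for Equal Means)** *If $k\ge2$ nonempty finite sets in $R^n$, $n\ge1$, satisfy (8), then the solutions of (5) are exactly the points $z$ with $Mz\le e$. Among them is one with $w^i\ne w^j$ for every $i\ne j$. In particular, a null solution is never the only solution.*

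**Proof.** With equal means, (7) reads $f(z)\ge f(0)$, with equality exactly when $Mz\le e$. The point $w^i=i\,t\,e$, $\gamma^i=0$ satisfies this condition for small $t>0$, and its vectors $w^i$ are distinct. $\square$

**Remark 2.2** *Theorem 2.4 of [1] asserts nonuniqueness only. The description of all solutions, and the existence of one in which every difference $w^i-w^j$ is nonzero, are additional.*

## 3 Computational Examples

Table 1 lists three examples on the real line, one for each possible outcome. They were computed by hand and play no part in the proofs. When $k=2$ we write $w=w^1-w^2$ and $\gamma=\gamma^1-\gamma^2$.

| Sets | Means | $f(0)$ | Minimum of (5) | Separable | Null solution |
|---|---|---|---|---|---|
| $\{-1\},\{0\},\{1\}$ | $-1,0,1$ | $6$ | $0$ | yes | no |
| $\{0,2\},\{1,3\}$ | $1,2$ | $2$ | $4/3$ | no | no |
| $\{-1,1\},\{0\}$ | $0,0$ | $2$ | $2$ | no | yes |

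Table 1: The three outcomes of the linear program (5).

The first example is taken from [1]. The slopes $(-2,0,2)$ and thresholds $(1,0,1)$ satisfy (3).

In the second example,

$$
2f=(1+\gamma)_++(1-2w+\gamma)_++(1+w-\gamma)_++(1+3w-\gamma)_+ .
$$

Using $t_+\ge t/3$ on the outer terms and $t_+\ge t$ on the inner ones gives $f\ge4/3$. This value is attained at $(w,\gamma)=(-2/3,-1)$.

In the third example, Theorem 2.4 shows that the solutions form the triangle $|w|-1\le\gamma\le1$. The null solutions make up only the segment $w=0$, $|\gamma|\le1$. Each of the vertices $(w,\gamma)=(\pm2,1)$ classifies two of the three points correctly.
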